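# THE NUMBER OF EFFICIENT COST-TIME PAIRS IN TRANSPORTATION PROBLEMS WITH RANDOM COSTS AND ARBITRARY TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the efficient pairs of total cost, TC, and bottleneck time, BT, in an $m\times n$ transportation problem ($m\le n$) with integer supplies and demands and total shipment at most $S$. The times are arbitrary and are fixed first. The costs are then drawn independently from densities on $[0,1]$ bounded by $\phi$. The expected number of efficient pairs is shown to be $O(\min\{mn,\sqrt{\phi mnS}\})$, and this order is attained for all large $m$ and all $S\ge n$. For the $n\times n$ assignment problem with uniform costs, the worst times therefore give $\Theta(n^{3/2})$ pairs, whereas times that are monotone along rows and columns give $O(n\log^3 n)$. An algorithm is given that finds all the pairs in $O(\phi mnS\log n)$ expected arithmetic operations. Finally, the trade-off curves between TC and bottleneck shipment, SB, are shown to have at most $2S\sqrt{\phi m}$ linear pieces in expectation, summed over all values of BT.

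## 1. INTRODUCTION

Let $m\le n$, and let the *rims* $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be nonnegative integers with $1\le\sum a_i=\sum b_j\le S$. A *solution* is a nonnegative matrix $X=\{x_{ij}\}$ with

$$\sum_j x_{ij}=a_i,\qquad \sum_i x_{ij}=b_j. \tag{1}$$

Each cell $(i,j)$ has a unit cost $c_{ij}$ and a time $t_{ij}$. Srinivasan and Thompson [13] judge a solution by

$$TC=\sum c_{ij}x_{ij},\qquad BT=\max_{x_{ij}>0}t_{ij},\qquad SB=\sum_{t_{ij}=BT}x_{ij}. \tag{2}$$

Their algorithms list the efficient (nondominated) pairs $(TC,BT)$ and trace the trade-off between $TC$ and $SB$ at each bottleneck time. They reoptimize at least once for each pair. The number $N$ of efficient pairs thus governs both the work and the length of the list presented to the decision maker.

Clearly $N\le mn$. If the times are independent and identically distributed, a standard argument gives $\mathbb{E}N=O(n\log n)$ (Remark 2). We ask the opposite question: *how large can $N$ be when the times are arbitrary and the costs are random?* The assembly line model of [13] suggests this question. There the times are task durations, which can be highly structured, while the costs derive from defect probabilities, which are known only up to noise.

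We call the costs *$\phi$-random* if they are independent, lie in $[0,1]$, and have densities bounded by $\phi\ge1$. The case $\phi=1$ is that of uniform costs. Rims, times and densities are fixed before the costs are drawn.

The general result for this model is due to Beier, Röglin, Rösner and Vöcking [2]. For a zero-one problem with $k$ variables and an arbitrary second objective, it gives $O(\phi k^2)$ efficient solutions in expectation. For assignments $k=n^2$, so it does not improve on $N\le n^2$. Brunsch et al. [4] bound the expected number of pieces of a minimum cost flow curve by $O(\phi\cdot\text{nodes}\cdot\text{arcs})$, which is $O(\phi n^3)$ for a single bottleneck cell.

We show that the answer for assignments with uniform costs is $\Theta(n^{3/2})$, and we determine the dependence on $m$, $n$, $S$ and $\phi$ up to a constant factor. The upper bound is short. The lower bound is the harder part, since for $\phi=1$ no cost is at our disposal. The times alone must create about $\sqrt n$ price levels, spaced about $1/\sqrt n$ apart, that can be reused by a constant fraction of the rows.

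For assignments, one labelling step per efficient pair gives $O(n^4)$ operations in the worst case, and our count reduces this to $O(n^{7/2})$ in expectation for fixed $\phi$. We obtain $O(n^3\log n)$. For comparison, the related task of maintaining an exact shortest path under edge deletions, with arbitrary weights, needs $n^{4-o(1)}$ time under the minimum-weight 4-clique hypothesis [11].

Section 2 collects the definitions. Section 3 gives the upper bounds on $N$, and Section 4 gives the matching construction. The algorithm is in Section 5, and the pairs $(TC,SB)$ are treated in Section 6.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. An *assignment problem* has $m=n=S$ and all rims equal to 1.

DEFINITION 1: Let $z(\tau)$ be the least $TC$ among solutions with $BT\le\tau$. List the cells as $e_1,\dots,e_{mn}$ in nondecreasing order of time, breaking ties without reference to the costs. A *$k$-solution* is a solution that vanishes outside $e_1,\dots,e_k$. Let $k_0$ be the least $k$ for which one exists. Let $z_k$ be the least cost of a $k$-solution. For $k>k_0$, the *gain* of $e_k$ is $g_k=z_{k-1}-z_k$.

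REMARK 1: The polytope of $k$-solutions has integer vertices. For costs in $[0,1]$ every solution has $0\le TC\le S$, so that

$$g_k\ge0,\qquad \sum_k g_k\le S. \tag{3}$$

The efficient pairs are the pairs $(z(\tau),\tau)$ in which $\tau$ is either the least feasible time or a time at which $z$ drops strictly. Hence

$$N\le 1+\#\{k: g_k>0\}, \tag{4}$$

with equality when the times are distinct. In particular, breaking ties among the times cannot decrease $N$.

REMARK 2: Suppose that the order of the cells is uniformly random and independent of the costs. Given the set $\{e_1,\dots,e_k\}$, fix a basic optimal $k$-solution, if one exists. A positive gain requires $e_k$ to be one of its positive cells, which has probability at most $(m+n-1)/k$. So $\mathbb{E}N=O(n\log n)$. This is the usual backwards analysis [12].

The first lemma is a form of the isolation, or winner gap, argument of [9] and [3].

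LEMMA 1: For $\phi$-random costs, $k>k_0$ and $\varepsilon>0$, the probability that $0<g_k\le\varepsilon$, given the costs of $e_1,\dots,e_{k-1}$, is at most $\phi\varepsilon$.

PROOF: The given costs determine $z_{k-1}$. Let $c$ be the cost of $e_k$. Among the vertices of the polytope of $k$-solutions, only those using $e_k$ can cost less than $z_{k-1}$. If there are none, $g_k=0$. Otherwise the cost of each is an affine function of $c$ with slope at least 1. Let $\theta$ be the largest value of $c$ at which one of these functions equals $z_{k-1}$. Then $g_k=0$ for $c\ge\theta$, and $g_k\ge\theta-c$ for $c<\theta$. The event therefore requires $\theta-\varepsilon\le c<\theta$. Q.E.D.

DEFINITION 2: An index $k<L$ is a *record* of the sequence $R_1,\dots,R_L$ if $R_k<R_l$ for all $l>k$.

LEMMA 2: For every $h>0$, the number of records is at least

$$\frac1h\sum_{k=1}^{L-1}\min(R_{k+1}-R_k,\,h).$$

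PROOF: Put $y_k=R_k-\min_{l\ge k}R_l\ge0$. If $k$ is not a record, then $R_{k+1}-R_k=y_{k+1}-y_k$. If $k$ is a record, then $y_k=0$, and the $k$th term of the sum is at most $h+y_{k+1}-y_k$. Sum over $k$ and use $y_L=0\le y_1$. Q.E.D.

## 3. UPPER BOUNDS ON THE NUMBER OF EFFICIENT PAIRS (TC, BT)

Large gains are few by (3), and small positive gains are unlikely by Lemma 1. Balancing the two gives the following bound.

THEOREM 1: Let the costs be $\phi$-random, and put $\lambda=\sqrt{\phi mnS}$. For all times,

$$\mathbb{E}N\le1+\sqrt2\,\lambda,\qquad \Pr(N>1+3\lambda)\le(e/4)^{\lambda}.$$

PROOF: Put $p_k=\Pr(g_k>0)$. By Lemma 1,

$$\mathbb{E}g_k=\int_0^\infty\Pr(g_k>\varepsilon)\,d\varepsilon\ \ge\int_0^\infty(p_k-\phi\varepsilon)^+\,d\varepsilon=\frac{p_k^2}{2\phi}.$$

Thus $\sum p_k^2\le2\phi S$ by (3). The Cauchy-Schwarz inequality and (4) give the first bound.

For the second, take $\varepsilon=S/\lambda$. At most $\lambda$ gains exceed $\varepsilon$. Let $Z$ count the gains in $(0,\varepsilon]$. Revealing the costs in order and applying Lemma 1, we get $\mathbb{E}2^Z\le(1+\phi\varepsilon)^{mn}\le e^\lambda$. Hence $\Pr(Z\ge2\lambda)\le e^\lambda/4^\lambda$. Q.E.D.

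In an assembly line one can sometimes rank the stations by difficulty and the workers by speed. This happens, for instance, when time equals work content divided by speed. The list of efficient pairs is then much shorter.

THEOREM 2: In an assignment problem with independent uniform costs, suppose that $t_{ij}$ is nondecreasing in both $i$ and $j$. Then $\mathbb{E}N=O(n\log^3n)$.

PROOF: Break ties in time by $i+j$, and then by $i$. Let $e_k=(i,j)$ with $k>k_0$. The cells $e_1,\dots,e_k$ include the rectangle $\{1,\dots,i\}\times\{1,\dots,j\}$. They include no cell $(i',j')$ with $i'>i$ and $j'\ge j$.

Let $X'$ be the cheapest assignment, within these cells, of the rows other than $i$ to the columns other than $j$. If there is none, $g_k=0$. Otherwise

$$g_k>0\iff c_{ij}+TC(X')<z_{k-1}. \tag{5}$$

In $X'$ the $n-i$ rows after $i$ occupy columns before $j$. So exactly $\kappa=i+j-n-1\ge0$ cells of $X'$ lie in the rectangle. Call these cells *nodes*. We show that $\Pr(g_k>0)=O(\log^2n/(\kappa+1))$. At most $n$ cells share a value of $\kappa$, so summation will prove the theorem.

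We may assume $\kappa\ge5$. Put $s=\lfloor\kappa/5\rfloor$ and $\theta=3\ln n/s$. We may also assume $\theta<1$. Call a cell *cheap* if its cost is at most $\theta$. Except with probability $n^{2s}e^{-\theta s^2}\le1/n$, every $s\times s$ submatrix avoiding row $i$ and column $j$ contains a cheap cell. Fix the costs outside row $i$ and column $j$ so that this holds. They determine $X'$.

Draw an arc from one node to another if the cell in the row of the first and the column of the second is cheap. For a set $Z$ of nodes, let $\Gamma(Z)$ consist of $Z$ and its successors. Choose a largest $Z$ with $|Z|\le2s$ and $|\Gamma(Z)|\le2|Z|$. If $|Z|\ge s$, then $|\Gamma(Z)|>\kappa-s\ge4s$, a contradiction. So $|Z|<s$.

By maximality, every nonempty $Y$ disjoint from $Z$ with $|Y|\le s$ has $|\Gamma(Y)\setminus Z|>2|Y|$. Hence every node outside $Z$ reaches at least $s$ nodes within $\lceil\log_2s\rceil$ steps. Reversing the arcs gives a corresponding set $Z'$. Any two sets of $s$ nodes are joined by an arc. So every node outside $Z$ has a path of at most $2\lceil\log_2s\rceil+1$ arcs to every node outside $Z'$.

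Except with probability $2e^{-4s\theta}\le 2/n$, row $i$ has a cheap cell in the column of a node outside $Z$, and column $j$ has a cheap cell in the row of a node outside $Z'$. In that case, augment $X'$ along these two cells and the path between the two nodes. The result is a $(k-1)$-solution of cost at most $TC(X')+(2\lceil\log_2s\rceil+3)\theta$. By (5),

$$\Pr(g_k>0)\le(2\lceil\log_2s\rceil+3)\theta+3/n=O(\log^2n/\kappa).$$

Q.E.D.

## 4. TIMES THAT ATTAIN THE BOUND

We now show that Theorem 1 cannot be improved for general times. The construction offers one row successively shorter routes through a chain, a device familiar from lower bounds for dynamic shortest paths [10]. Here each link of the chain must be very cheap, yet positive on average, and must be made of uniform costs. Dense square blocks serve this purpose.

DEFINITION 3: A *block of width $w$* has $w$ columns, $w-1$ *inner rows* and one *link row*. Its $w^2$ cells have independent costs, uniform on $[0,1]$. Let $Y$ be its optimal assignment cost. Let $P_j$ be the least cost of assigning the inner rows to the columns other than $j$, and put $D_j=P_j-Y$. For an outside row with fresh uniform costs $c'_j$, define the *entry price*

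$$V_\nu=\min_{1\le j\le\nu}(c'_j+D_j).$$

Thus $V_\nu$ is the change in cost when the link row is replaced by an outside row that may use only the first $\nu$ columns. Differences such as $D_j$ are the cavity quantities of random assignment theory [1]. From that theory we need only Karp's theorem [8]: the expected optimal cost $A_w$ of a $w\times w$ assignment problem with independent uniform $[0,1]$ costs is at most 2.

LEMMA 3: For every integer $W\ge200$ there is a width $w$, with $W<w\le2W$, that has the following properties. With $\nu=\lfloor w/200\rfloor$, $h=1/(4\nu)$, $\xi=V_\nu$ and $\eta=V_w$,

$$\eta\ge-1,\qquad \mathbb{E}|\eta|\le\frac8w,\qquad \mathbb{E}|\xi|\le\frac{206}w,\qquad \mathbb{E}\min(\xi,h)\ge\frac h2+\frac8w. \tag{6}$$

PROOF: The differences $A_{w-1}-A_w$ for $W<w\le2W$ sum to at most 2. Choose $w$ with $A_{w-1}-A_w\le2/W\le4/w$. Then $\mathbb{E}D_j\le4/w$.

Let $c_j$ be the costs in the link row, and put

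$$Z_j=\min_{j'\ne j}(c_{j'}+P_{j'})-P_j,\qquad \hat Z_j=\min(1,Z_j^+).$$

Then $-D_j=\min(c_j,Z_j)$, so $D_j^-\le\hat Z_j\le1$. This gives $\eta\ge-1$.

Almost surely, the link row is optimally assigned to $j$ exactly when $c_j<Z_j$. Moreover $c_j$ is independent of $Z_j$. By symmetry, each cell is used with probability $1/w$ and contributes $A_w/w^2$ to the expected cost. Therefore $\mathbb{E}\hat Z_j=1/w$ and $\mathbb{E}\hat Z_j^2/2=A_w/w^2$. It follows that

$$\mathbb{E}D_j^-\le\frac1w,\qquad \mathbb{E}(D_j^-)^2\le\frac4{w^2},\qquad \mathbb{E}D_j^+\le\frac5w.$$

Now let $1\le k\le w$. Choosing the column with the least $c'_j$ among the first $k$, a choice independent of the block, gives

$$\mathbb{E}V_k^+\le\frac1{k+1}+\frac5w.$$

Summing over the $k$ columns gives

$$\mathbb{E}V_k^-\le k\,\mathbb{E}(D_1^--c'_1)^+\le\frac{2k}{w^2},\qquad \Pr(V_k\le h)\le k\Bigl(h+\frac1w\Bigr).$$

The cases $k=w$ and $k=\nu$ yield the two middle bounds in (6). Finally, since $h\ge50/w$,

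$$\mathbb{E}\min(\xi,h)\ge h\Pr(\xi>h)-\mathbb{E}\xi^-\ge0.745\,h-\frac{0.01}w\ge\frac h2+\frac8w.$$

Q.E.D.

CONSTRUCTION 1: Let $w$ and $\nu$ be as in Lemma 3. Let $L,K,T,U$ be positive integers, with $U$ dividing $T$.

Step (1) Form a *ladder* of blocks $1,\dots,L$ of width $w$, with all rims 1. For $k\ge2$, join the link row of block $k$ to the first $\nu$ columns of block $k-1$.

Step (2) Add $T$ rows of supply 1, called *travellers*, in groups of $U$. Give each group a *sink* column of demand $U$. Join the link row of ladder block 1 to every sink.

Step (3) Give each group a *road* of blocks $1,\dots,K$ of width 2, with all rims $U$. Join each traveller of the group to the first column of road block $K$. Join the link row of road block $k$ to the first column of road block $k-1$, or to the sink if $k=1$. These last $K$ cells are the *tolls*.

Step (4) Give time 0 to the cells inside blocks and to all the cells joined so far. For $s=1,\dots,T$, give time $s(L+1)-k$ to the cells between traveller $s$ and ladder block $k$. Give time $s(L+1)$ to the cell between traveller $s$ and its own sink. Give all other cells time $T(L+1)+1$.

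Step (5) Let the costs be independent. Tolls are uniform on $[\phi-1,\phi]$, and all other costs are uniform on $[0,1]$.

JUSTIFICATION: Dividing all costs by $\phi$ makes them $\phi$-random and leaves $N$ unchanged. At time 0 there is a solution in which every traveller takes its road. Each traveller in turn is then offered ever lower entrances to the ladder. Finally it receives a direct route, which frees the ladder for the next traveller. Lemma 4 counts the resulting drops in cost.

LEMMA 4: If $K\ge400$ and $L\le\phi Kw/40000$, then Construction 1 has $\mathbb{E}N\ge T(L-1)/8$.

PROOF: Fix $s$, and consider integer solutions with $BT\le\tau=s(L+1)-k$, where $1\le k\le L$. Every block has equal supply and demand, and only its link row can ship outside it. So the link row ships out exactly as much as the block receives from outside.

*(a) The roads.* If $f$ travellers take a road, then $f$ units cross each of its tolls and enter the first column of each of its blocks. The shipments inside such a block are determined by the amount sent by the inner row to the first column, which lies in $[0,U-f]$. Comparing the two extreme values shows that their least cost is $fP_1+(U-f)Y=UY+fD_1$. So the road costs a constant plus $fG$, where $G$ is a sum of $K$ independent terms of the form $D_1+\text{toll}$.

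We have $A_1=1/2$ and, by direct integration, $A_2=23/30$. Each term therefore has mean $\phi-23/30\ge\phi/5$. Its variance is at most 2, since $|D_1|\le1$. Put $H=\phi K/10\ge40$. Chebyshev's inequality gives

$$\Pr(G\ge H)\ge1-2K/H^2\ge1/2. \tag{7}$$

*(b) The ladder.* Everything that enters the ladder leaves through the link row of block 1. So at most one traveller enters. If traveller $r$ enters at block $l$, then exactly the link rows of blocks $l,\dots,1$ ship out. The last of them ships to the sink of $r$, because the other sinks are filled by their own groups. Apart from this last cell, the least extra cost in the ladder is

$$R^r_l=\eta^r_l+\xi_1+\dots+\xi_{l-1}.$$

Here $\eta_l^r$ is the entry price of traveller $r$ at block $l$, and $\xi_i$ is the entry price of link row $i+1$ at block $i$. They are distributed as $\eta$ and $\xi$ in Lemma 3.

*(c) The optimum.* Let $C$ be the least cost when nobody enters the ladder. In that case each traveller independently takes the cheaper of its road and, if available, its direct route. So $C$ does not depend on $k$.

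If traveller $r\le s$ enters at block $l$, the least cost is $C-B_r+R_l^r$. Here $B_r$ is the price of the route that $r$ gives up, minus the cost of the cell from the ladder to its sink. For $r<s$ the direct route is available, so $B_r\le1$. Traveller $s$ has only its road, so $B_s\ge G-1$, where $G$ belongs to the group of $s$.

Put $Q=\sum_{i<L}|\xi_i|+\sum_{i\le L}|\eta_i^s|$, and suppose that

$$G\ge H,\qquad Q\le H/4. \tag{8}$$

Then for all $l$, $l'$ and $r<s$,

$$-B_s+R_l^s\ \le\ 1-\tfrac34H\ <\ -2-\tfrac14H\ \le\ \min(0,\,-B_r+R_{l'}^r).$$

So it is optimal for traveller $s$ to use the ladder, and

$$z\bigl(s(L+1)-k\bigr)=C-B_s+\min_{l\ge k}R^s_l\qquad(1\le k\le L).$$

Under (8), each record $k$ of $R_1^s,\dots,R_L^s$ thus gives an efficient pair with bottleneck time $s(L+1)-k$.

*(d) The count.* Let $J\le L-1$ be the number of these records. Since $R^s_{k+1}-R^s_k=\xi_k+\eta^s_{k+1}-\eta^s_k$, we have

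$$\min(R^s_{k+1}-R^s_k,\,h)\ge\min(\xi_k,h)-(\eta^s_{k+1})^--(\eta^s_k)^+.$$

By (6), the right side has mean at least $h/2$. Lemma 2 gives $\mathbb{E}J\ge(L-1)/2$.

Also $\mathbb{E}Q\le214L/w$, while $H/4\ge1000L/w$. Hence $\Pr(Q>H/4)\le1/4$, and

$$\mathbb{E}\bigl[J\,\mathbf 1_{Q\le H/4}\bigr]\ge(L-1)/4.$$

The variable $G$ is independent of $(J,Q)$. By (7), traveller $s$ contributes at least $(L-1)/8$ efficient pairs in expectation. Different travellers contribute different bottleneck times. Q.E.D.

THEOREM 3: There are absolute constants $C_0>0$ and $m_0$ with the following property. For all integers $m_0\le m\le n\le S$ and all $\phi\ge1$, some $m\times n$ problem with nonnegative integer rims, total shipment at most $S$, distinct times and $\phi$-random costs has

$$\mathbb{E}N\ge C_0\min\{mn,\sqrt{\phi mnS}\}.$$

If $m=n=S$, it can be taken to be an assignment problem.

PROOF: Put

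$$T=\Bigl\lfloor\frac n{2000}\Bigr\rfloor,\qquad K=\max\Bigl\{400,\ \min\Bigl(\Bigl\lfloor\frac m8\Bigr\rfloor,\Bigl\lfloor\frac Sn\Bigr\rfloor\Bigr)\Bigr\},\qquad \beta=\max\Bigl\{1,\sqrt{\frac m{\phi K}}\Bigr\}.$$

Take $w$ from Lemma 3 with $W=\lceil200\beta\rceil$, and put $L=\lfloor m/(2w)\rfloor$. Then $w^2\ge40000m/(\phi K)$, so Lemma 4 applies. Since $K\ge\min(m,S/n)/16$,

$$m/\beta=\min\{m,\sqrt{\phi Km}\}\ge\tfrac14\min\{m,\sqrt{\phi mS/n}\}\ge\tfrac14\sqrt m.$$

As $w\le402\beta$, we have $L-1\ge m/(1000\beta)$ for large $m$. So $T(L-1)/8$ has the required order. It remains to check the dimensions.

In general take $U=T$. For large $m$ there are $T+2K+Lw\le n$ rows and $1+2K+Lw\le m$ columns. Since $K\le400S/n$, the total shipment is $(2K+1)T+Lw\le S$. Transpose the tableau and fill it out with lines of rim zero.

If $m=n=S$, take $U=1$ instead. Then $K=400$, all rims are 1, and there are $801T+Lw\le n$ rows and equally many columns. Fill out the tableau with row-column pairs of rim 1. Give the cell of each pair time 0, and give the other new cells the largest time.

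In both cases the ties can be broken, by Remark 1. Q.E.D.

REMARK 3: The lower tail of the cost distribution matters. Suppose that in an assignment problem the numbers $-c_{ij}$ are independent exponential variables of mean 1. In the notation of Lemma 1, $g_k=(\theta-c)^+$, and lack of memory gives $\mathbb{E}g_k\ge\Pr(g_k>0)$. A fixed $k_0$-solution shows that $\mathbb{E}z_{k_0}\le-n$. The row minima show that $\mathbb{E}z_{mn}\ge-n(1+\ln n)$. Hence $\mathbb{E}N\le1+n\ln n$ for all times.

## 5. AN ALGORITHM FOR ALL EFFICIENT PAIRS (TC, BT)

As in [13], we remove the cells in decreasing order of time and drive each shipment $x_{pq}$ to zero while keeping optimality. We do this by the primal-dual labelling method [6].

The saving comes from a *clock* $\sigma$, which adds up all the dual steps. A cell whose reduced cost $\bar c_{ij}=c_{ij}-u_i-v_j$ exceeds $\varepsilon$ can be ignored until the clock has advanced by $\varepsilon$. Charging work to a bounded increase in distance is in the spirit of Even and Shiloach [5].

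Assume $m\ge2$, and put $r=\lceil\log_2m\rceil$. Let $\zeta_l>0$ denote the distance from $\sigma$ to the next larger multiple of $2^{-l}$. The algorithm keeps lists $\Lambda_0,\dots,\Lambda_r$, where $\Lambda_0$ holds all the cells. To *build* $\Lambda_l$ is to fill it anew with the admissible cells of $\Lambda_{l-1}$ that have $\bar c_{ij}\le2^{-l}$.

ALGORITHM 1: For finding all efficient pairs $(TC,BT)$ when the costs lie in $[0,1]$:

Step (1) With all cells admissible, find an integer solution $X$ of least cost and optimal duals $u_i,v_j$. Set $k=mn$ and $\sigma=0$. Build $\Lambda_1,\dots,\Lambda_r$.

Step (2) Record $z_k=TC(X)$. Let $(p,q)=e_k$, declare it inadmissible, and decrease $k$ by 1. If $x_{pq}=0$, repeat this step.

Step (3) For each admissible $(i,j)\in\Lambda_r$, form an arc from row $i$ to column $j$ of length $\bar c_{ij}$. If $x_{ij}>0$, also form the reverse arc, of length 0. Find the distances $d(\cdot)$ from row $p$. Put $\varepsilon=\min(\zeta_r,d(q))$ and $d'=\min(d,\varepsilon)$. Decrease each $u_i$ by $d'(i)$, increase each $v_j$ by $d'(j)$, and increase $\sigma$ by $\varepsilon$.

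Step (4) If $\varepsilon=d(q)$, take a shortest path from row $p$ to column $q$. Let $\Delta$ be the least of $x_{pq}$ and the shipments on its reverse arcs. Add $\Delta$ on the forward arcs, and subtract $\Delta$ on the reverse arcs and on $(p,q)$.

Step (5) If $\sigma>S$, go to step (6). If step (3) moved $\sigma$ to a new multiple of $2^{-r}$, then for $l=1,\dots,r$ in turn, build $\Lambda_l$ if $\sigma$ is a multiple of $2^{-l}$. Go to step (2) if $x_{pq}=0$, and to step (3) otherwise.

Step (6) Read off the efficient pairs from the recorded $z_k$, as in Remark 1.

JUSTIFICATION: Lemma 5 shows that the algorithm is correct. The duals it produces depend on the costs in a complicated way, so Lemma 6 bounds the lengths of the lists for all duals at once.

LEMMA 5: For any costs in $[0,1]$, Algorithm 1 records exactly the values $z_k$ with $k\ge k_0$. It executes step (3) at most $3mS+1$ times.

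PROOF: We claim that the following hold whenever step (3) begins.

(i) $X$ is an integer solution that vanishes on the inadmissible cells other than $(p,q)$.

(ii) Every admissible cell has $\bar c_{ij}\ge0$, with equality if $x_{ij}>0$.

(iii) For each $l$, every admissible cell outside $\Lambda_l$ has $\bar c_{ij}>\zeta_l$.

They hold at the start. Step (3) changes $\bar c_{ij}$ by $d'(i)-d'(j)\ge-\varepsilon$. Reduced costs stay nonnegative inside $\Lambda_r$ by the triangle inequality, and outside it by (iii). An admissible cell with $x_{ij}>0$ lies in $\Lambda_r$ and has $d(i)=d(j)$, so its reduced cost stays zero. If $\varepsilon=d(q)$, the forward arcs of the shortest path acquire reduced cost zero. So (i) and (ii) persist through step (4).

If $\Lambda_l$ is not rebuilt, then $\zeta_l$ falls by $\varepsilon$ and (iii) persists. If it is rebuilt, then $\zeta_l=2^{-l}\le\zeta_{l-1}$, and (iii) follows by induction on $l$. This proves the claim. By complementary slackness, every recorded value is correct.

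By (1), step (3) raises the dual objective $\sum a_iu_i+\sum b_jv_j$ by

$$\sum x_{ij}\bigl(d'(j)-d'(i)\bigr)=x_{pq}\,\varepsilon\ge\varepsilon.$$

The dual objective starts at $z_{mn}\ge0$, so it is always at least $\sigma$. If a $k$-solution exists, weak duality gives $\sigma\le z_k\le S$. Hence the algorithm stops only when $k<k_0$.

Each pass through steps (3) and (4) either moves $\sigma$ to the next multiple of $2^{-r}$ or lowers $x_{pq}$ by at least 1. The first happens at most $2mS+1$ times. The second happens at most $\sum_{i,j}b_j\le mS$ times. Q.E.D.

LEMMA 6: Let $n_l$ be the maximum, over all real vectors $u$ and $v$, of the number of cells with $0\le c_{ij}-u_i-v_j\le2^{-l}$. For $\phi$-random costs,

$$\mathbb{E}n_l\le6\phi mn2^{-l}+(m+n)l.$$

PROOF: Round each $u_i$ and $v_j$ down to multiples $u'_i$ and $v'_j$ of $2^{-l}$. A counted cell has its cost in $[u_i'+v_j',\,u_i'+v_j'+3\cdot2^{-l}]$. Reading these intervals modulo 1 can only increase the count, and it leaves $2^{l(m+n)}$ choices of $(u',v')$.

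For each choice, the count $Z$ is a sum of independent indicators with $\mathbb{E}Z\le3\phi mn2^{-l}$. Thus $\mathbb{E}e^Z\le\exp((e-1)\mathbb{E}Z)\le\exp(6\phi mn2^{-l})$. Jensen's inequality gives $\mathbb{E}n_l\le\ln\sum\mathbb{E}e^Z$, where the sum is over the choices. Q.E.D.

THEOREM 4: For $\phi$-random costs and all times, Algorithm 1 finds every efficient pair $(TC,BT)$ in an expected $O(\phi mnS\log n)$ arithmetic operations and comparisons on real numbers. For assignment problems this is $O(\phi n^3\log n)$.

PROOF: Shortest paths in a network with $V$ nodes, $E$ arcs and nonnegative lengths take $O(E+V\log V)$ operations [7]. Step (1) needs at most $S$ such computations. Together with sorting the cells, it takes $O(mnS\log n)$ operations.

Each pass through steps (3) and (4), including the update of $TC$, takes $O(n_r+n\log n)$ operations. By Lemma 6 this has mean $O(\phi n+n\log n)$. By Lemma 5 the number of passes is always $O(mS)$.

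The list $\Lambda_l$ is built at most $2^lS+1$ times. Each time we scan at most $n_{l-1}$ cells, or $mn$ cells if $l=1$. The expected total work on the lists is

$$O\Bigl(S\sum_{l=1}^r(\phi mn+nl2^l)\Bigr)=O(\phi mnS\log n).$$

Q.E.D.

## 6. THE NUMBER OF PIECES OF THE TRADE-OFFS (TC, SB)

DEFINITION 4: Let $\tau$ be one of the times, and suppose that the polytope $\mathcal P_\tau$ of solutions with $BT\le\tau$ is not empty. Put $\Omega_\tau=\{(i,j):t_{ij}=\tau\}$, and let $SB_\tau$ be the total shipment on $\Omega_\tau$. The efficient pairs $(TC,SB_\tau)$ over $\mathcal P_\tau$ form a convex polygonal curve. The *price* of a linear piece of this curve is the rise in $TC$ per unit fall in $SB_\tau$. Let $M$ be the total number of maximal linear pieces over all $\tau$.

The last algorithm of [13] traces such curves by minimizing $TC+\delta\,SB_\tau$ for increasing $\delta$. As in [13], fractional solutions are allowed on the curves.

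Theorem 1 does not bound $M$. When times are tied, the costs of all the cells of $\Omega_\tau$ move together, and the corners of the curve need not be optimal $k$-solutions for any $k$. We count pieces by their prices, as is done for path lengths in [4]. A change of variables reduces the joint movement to movements of one cost at a time.

LEMMA 7: For $\phi$-random costs, the expected number of pieces of the curve for $\tau$ with price at most $\varepsilon$ is at most

$$\phi\varepsilon\sum_{(i,j)\in\Omega_\tau}\min(a_i,b_j).$$

PROOF: Let $\gamma\in\mathbb R^{mn}$ be the indicator vector of $\Omega_\tau$, and let $f$ be the joint density of the cost vector $c$. For an edge $F$ of $\mathcal P_\tau$, let $\alpha^F$ be a unit vector along it. Let $C_F$ be the cone of cost vectors for which all of $F$ is optimal. This cone lies in the hyperplane orthogonal to $\alpha^F$.

A piece of price $\delta$ yields an edge $F$ with $\gamma\cdot\alpha^F\ne0$ and $c+\delta\gamma\in C_F$. The edge determines $\delta$, so different pieces yield different edges. Substitute $c=y-\delta\gamma$, and write $dA$ for area on the hyperplane. The expectation in question is then at most

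$$\sum_F\int_0^\varepsilon\!\!\int_{C_F}f(y-\delta\gamma)\,|\gamma\cdot\alpha^F|\,dA\,d\delta\ \le\sum_{e\in\Omega_\tau}\int_0^\varepsilon\Bigl[\sum_F\int_{C_F}f(y-\delta\gamma)\,|\alpha_e^F|\,dA\Bigr]d\delta. \tag{9}$$

Fix $\delta$ and $e=(i,j)$, and let a prime denote deletion of coordinate $e$. Only edges with $\alpha^F_e\ne0$ contribute to the bracket. For such an edge, the map $y\mapsto y'$ is one-to-one on $C_F$ and has Jacobian $|\alpha_e^F|$. By independence, $f(c)\le\phi f_0(c')$, where $f_0$ is the joint density of the other costs. So the bracket is at most

$$\phi\int\chi(y')\,f_0(y'-\delta\gamma')\,dy'.$$

Here $\chi(y')$ counts the contributing cones met by the line on which $y'$ is fixed and $y_e$ varies.

Two different edges affinely span at least a plane, so their cones meet in dimension at most $mn-2$. For almost every $y'$, the line therefore meets the contributing cones at distinct points. At each such point, two optimal solutions differ in $x_e$. The point is thus a corner of the concave function $y_e\mapsto\min_{X\in\mathcal P_\tau}y\cdot X$.

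The slopes of this function are integers between 0 and $\min(a_i,b_j)$. Hence $\chi(y')\le\min(a_i,b_j)$ almost everywhere, and the bracket in (9) is at most $\phi\min(a_i,b_j)$. Q.E.D.

THEOREM 5: For $\phi$-random costs and all times, with ties allowed,

$$\mathbb{E}M\le2S\sqrt{\phi m}.$$

For assignment problems with $1\le\phi\le n$, the suprema of $\mathbb{E}N$ and of $\mathbb{E}M$ over all times and densities are both $\Theta(\sqrt\phi\,n^{3/2})$.

PROOF: The curve for $\tau$ starts at $TC=z(\tau)$. If $\tau$ is not the least feasible time, the curve ends at $SB_\tau=0$, where $TC$ is the value of $z$ at the preceding time. So the ranges of $TC$ on the curves lie end to end within $[0,S]$.

The ends of a piece are images of integer vertices, so $SB_\tau$ falls by at least 1 along it. A piece of price above $\varepsilon$ therefore raises $TC$ by more than $\varepsilon$, and there are at most $S/\varepsilon$ such pieces in all.

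The sets $\Omega_\tau$ are disjoint, and $\sum_{i,j}\min(a_i,b_j)\le mS$. Lemma 7 now gives

$$\mathbb{E}M\le S/\varepsilon+\phi\varepsilon mS.$$

Taking $\varepsilon=1/\sqrt{\phi m}$ proves the first statement.

Whenever $z$ drops at $\tau$, the curve for $\tau$ has at least one piece. Hence $M\ge N-1$, and the second statement follows from the first and Theorem 3. Q.E.D.

REMARK 4: By the same argument, the bound on $\mathbb{E}M$ has the right order whenever $m$ is large, $\phi\le m$, and $S\ge n$ is within a constant factor of $n$. We have not determined the order of $\mathbb{E}M$ for larger $S$.
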